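# Honest Confidence Sets in Nonparametric IV Regression When the Scale of the Instrument Is Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The honest uniform confidence sets of Babii (2020) rest on a source condition of order $\beta>0$ that depends on the scale on which the instrument is recorded. We determine what this dependence costs. Consider a scalar regressor and instrument, bounded errors, and a known smooth positive density $A(z)B(w)e^{czw}$, $c\ne0$, such as a truncated normal. The smallest honest diameter is $n^{-(2b+1)/(4b+4)+o(1)}$, where $b=\beta$ if the condition holds on one given scale. If it holds on one of two Box–Cox scales whose exponents differ by a non-integer, then $b=\beta/2$. If the design is truncated normal and the condition holds for either the instrument or its rank, then $b=\beta\wedge(\beta/2+1/8)$. If it holds on some scale in a neighborhood of the identity, then $b=0$. The lower bounds also apply to estimators. We also show that taking the logarithm or square root of the instrument can drive the coverage of Tikhonov bands to zero along a subsequence.

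**JEL:** C14, C36

## 1 Introduction

This paper gives sharp lower bounds for honest confidence sets in the nonparametric instrumental variable (NPIV) model
$$Y=\varphi(Z)+U,\qquad \mathbb E[U|W]=0.$$
Let $T$ be the integral operator whose kernel is the density of $(Z,W)$. Babii (2020) constructs bands around a Tikhonov estimator that are honest under the source condition
$$\varphi=(T^*T)^\beta T^*\psi,\qquad \psi\text{ in a ball of }L_2. \tag{1}$$
These bands shrink at polynomial rates, even in severely ill-posed models, but always more slowly than $n^{-1/4}$. Classical regularization theory suggests that, for smooth designs, the rate can be improved to $n^{-(2\beta+1)/(4\beta+4)}$.

We show that any polynomial improvement beyond $n^{-1/4}$ relies on information about how the instrument should be measured. Income, its square root and its percentile give the same moment restriction and the same $\varphi$. They give different operators $T$, and therefore different versions of (1). A researcher with no reason to prefer one version will want coverage under each.

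Even two versions are costly. For the truncated normal design, the type used in Babii's simulations, we obtain the following optimal diameters, up to factors $n^{o(1)}$.

| Condition (1) holds for | Optimal diameter | At $\beta=1$ |
|---|---|---|
| one given scale | $n^{-(2\beta+1)/(4\beta+4)}$ | $n^{-3/8}$ |
| the instrument or its rank, $\beta\ge1/4$ | $n^{-(4\beta+5)/(8\beta+18)}$ | $n^{-9/26}$ |
| a positive instrument or its square root | $n^{-(\beta+1)/(2\beta+4)}$ | $n^{-1/3}$ |
| some scale near the identity | $n^{-1/4}$ | $n^{-1/4}$ |

In each middle row, the parameter space is a union of two classes that separately have the rate of the first row. For the square root, and for the rank when $\beta>1/4$, no rule for choosing the scale from the data can recover that rate.

The reason is a count of dimensions. The leading $k$ singular functions on two scales together span a space of dimension $2k$. The difference between two candidate structural functions can therefore be orthogonal to about $2k$ singular functions of $T$, although each candidate uses only $k$. To turn this count into an exact exponent, we must show that the difference is not too small and cannot hide much further out in the spectrum. Both are questions of Padé approximation to the derivative of the change of scale.

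**Contribution and related literature.** Hall and Horowitz (2005) and Darolles et al. (2011) study Tikhonov estimators under source conditions, using Lebesgue and probability weights respectively. Babii and Florens (2018), Bennett et al. (2023) and Lob et al. (2025) obtain further rates or confidence sets under such conditions. Each of these papers fixes the weighting of the instrument.

The minimax results of Chen and Reiss (2011), Chen and Christensen (2018) and Meunier et al. (2024), and the adaptive bands of Chen et al. (2021), combine smoothness with bounds on $\|T\varphi\|$. Such bounds survive a change of scale, so the loss studied here does not arise under them. It is also known that comparisons between operators transfer source conditions of low order, by the Heinz inequality; see Böttcher et al. (2006). Condition (1) lies outside that range.

The first row of the table is classical in substance (Engl et al., 1996). We use the modulus of continuity as in Donoho (1994) and invert a residual test as in Stark (1992). That a union of convex classes can be harder than each of its members is known from Cai and Low (2004). Our algebraic arguments are quantitative forms of the classical proofs of normality for Padé approximants to Markov functions and to the exponential; see Nikishin and Sorokin (1991). To our knowledge, the last three rows are new.

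Section 2 defines the criterion, and Section 3 states the main result. Section 4 treats Tikhonov bands and unknown designs, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for $L_2$ and operator norms, and $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. Smooth means infinitely differentiable. $\mathrm{Pol}_k$ denotes the real polynomials of degree less than $k$. For an entire function $h$, let $h_{[i]}$ be its $i$th Taylor coefficient at zero and let $|h|_R=\max_{|w|\le R}|h(w)|$. The function has exponential type if $|h|_R\le Ce^{CR}$ for some $C$ and all $R$.

## 2 Honest uniform confidence sets

We observe $n$ independent copies of $(Y,Z,W)$. Fix $\gamma\in(0,1/2)$. A band $C_n(z)=[C_l(z),C_u(z)]$ is honest for a class of distributions $\mathcal P$ if
$$\inf_{P\in\mathcal P}\Pr\big(\varphi(z)\in C_n(z)\text{ for all }z\in[0,1]\big)\ge1-\gamma .$$
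The optimal diameter is
$$\rho_n(\mathcal P)=\inf_{C_n\text{ honest}}\ \sup_{P\in\mathcal P}\mathbb E_P\|C_u-C_l\|_\infty .$$
Our lower bounds hold for every $\gamma<1/2$. They therefore also apply to bands with a vanishing coverage error, which Babii's definition allows.

## 3 Nonparametric IV

### 3.1 The model

**Assumption 3.1.** The pair $(Z,W)$ has density $f(z,w)=A(z)B(w)e^{czw}$ on $[0,1]^2$, where $c\ne0$ and $A,B$ are smooth and positive.

This is an exponential family of the kind used by Newey and Powell (2003) to verify completeness. It includes every nondegenerate correlated normal law truncated to a rectangle and mapped affinely to the unit square. We treat $f$ as known until Section 4.2, which strengthens the lower bounds. Put
$$(T\varphi)(w)=\int_0^1f(z,w)\varphi(z)\,dz,\qquad r=T\varphi .$$

A *scale* is a smooth bijection $\tau$ of $[0,1]$ with $\tau'>0$. Let $T_\tau$ be the operator whose kernel is the density of $(Z,\tau(W))$. For fixed $\beta>0$, define
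$$\mathcal F_\tau=\{(T_\tau^*T_\tau)^\beta T_\tau^*\psi:\ \|\psi\|\le1\}.$$
This set is bounded in every Hölder norm. Hence the pairs $(\varphi,T_\tau)$ with $\varphi\in\mathcal F_\tau$ belong to Babii's source class when its constants are large enough.

Fix $0<\underline\sigma<F$. For a set of scales $\mathcal S$, let $\mathcal P(f,\mathcal S)$ consist of the NPIV models with design $f$ such that
$$\varphi\in\mathcal F_{\mathcal S}=\bigcup_{\tau\in\mathcal S}\mathcal F_\tau,\qquad |U|\le F,\qquad \mathbb E[U^2|W]\ge\underline\sigma^2 .$$

### 3.2 Ill-posedness and the scale of the instrument

A change of variables gives
$$T_\tau^*\psi=T^*(\psi\circ\tau),\qquad T_\tau^*T_\tau\varphi=T^*(T\varphi/\tau'). \tag{2}$$
Thus the range of $T_\tau^*$ does not depend on $\tau$, and the singular values change only by bounded factors. The model is equally ill-posed on every scale. What changes is the system of singular functions.

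Let $\Pi_k$ be the orthogonal projection of $L_2$ onto $\{BP:P\in\mathrm{Pol}_k\}$. Call two scales $\tau_1,\tau_2$ *separated* if, for every $\delta>0$, there is $C$ such that for all large $k$ and all $P,Q\in\mathrm{Pol}_k$,
$$\|P\|+\|Q\|\le C^k\left\|\Pi_{\lceil(2+\delta)k\rceil}\left(BP/\tau_1'+BQ/\tau_2'\right)\right\|. \tag{3}$$

The next result gives explicit examples and shows that separation is typical. For fixed $w_0>0$, the Box–Cox scale with exponent $\theta$ is defined by $\tau'(w)\propto(w+w_0)^{\theta-1}$. It is a power transformation of the positive instrument $W+w_0$, with $\theta=0$ giving the logarithm.

**Proposition 3.1.** *Suppose that Assumption 3.1 holds.*

*(i) Two Box–Cox scales with $\theta_1-\theta_2\notin\mathbf Z$ are separated.*

*(ii) Let $m_0$ be smooth and positive, let $\eta>0$, and put $m(w)=m_0(w)+\eta\sum_{j\ge0}\xi_j2^{-j}w^j$, where the $\xi_j$ are independent standard normal variables. Almost surely on the event $\{\min_{[0,1]}m>0\}$, the scale with $\tau'\propto1/m$ is separated from the identity.*

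A second family behaves differently. Say that $\tau$ has *Gaussian type* if
$$\tau'(w)=e^{-\sigma w^2}D(w),$$
where $\sigma>0$ and $D$ is entire of exponential type. Any probit transformation has Gaussian type. In a truncated normal design so does the rank, that is, the distribution function of $W$, because $f_W(w)=B(w)\int A(z)e^{czw}dz$.

For the rank, $\|T_\tau\varphi\|^2=\mathbb E\big[\mathbb E[\varphi(Z)|W]^2\big]$. The identity and the rank thus correspond to the two usual weightings of the instrument: Lebesgue measure and its own distribution.

### 3.3 Honest confidence sets

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\beta>0$. Then*
$$\rho_n(\mathcal P(f,\mathcal S))=n^{-\frac{2b+1}{4b+4}+o(1)}$$
*in each of the following cases.*

*(a) $\mathcal S$ consists of one scale, and $b=\beta$.*

*(b) $\mathcal S$ is a finite set of at least two pairwise separated scales, and $b=\beta/2$.*

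*(c) $\mathcal S=\{\mathrm{id},\tau\}$ with $\tau$ of Gaussian type, and $b=\beta\wedge(\beta/2+1/8)$.*

*(d) $\mathcal S=\{\tau:\|\tau'-1\|_{C^s}\le\eta\}$ for an integer $s\ge0$ and $\eta\in(0,1)$, and $b=0$.*

*In each case the same lower bound holds for the maximal risk $\sup_P\mathbb E_P\|\hat\varphi-\varphi\|$ of every estimator.*

In (b), the second scale halves the source order, and finitely many further scales leave the exponent unchanged. In (c), the loss begins exactly when $\beta$ exceeds $1/4$.

Part (d) also says something about Babii's class itself. Suppose a band uses the instruments only through their sample ranks and is honest over a class containing the pairs $(\varphi,T_\tau)$, $\varphi\in\mathcal F_\tau$, for all $\tau$ near the identity. The band is unchanged by $\tau$, so it is honest for $\mathcal P(f,\mathcal S)$. Its maximal expected diameter at the fixed design $f$ is therefore at least $n^{-1/4-o(1)}$, however large $\beta$ is.

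For comparison, Babii's bands with penalty $\alpha_n$ and bandwidth $h_n$ have half-width at least $(\alpha_n\sqrt{nh_n}\log n)^{-1}$. The tuning conditions there require $\alpha_n^4nh_n\to0$ and polynomial decay of $h_n$. Those bands are thus polynomially wider than all four rates above.

## 4 Tikhonov bands and unknown designs

### 4.1 Coverage on another scale

Suppose that (1) holds for $W$, while the researcher works with $\tau(W)$. Let $\hat T$ and $\hat r$ estimate $T_\tau$ and $T_\tau\varphi$. Consider the band $C_n=\hat\varphi\pm\hat q_n$, where $\hat\varphi=(\alpha_nI+\hat T^*\hat T)^{-1}\hat T^*\hat r$ and $\alpha_n$ is a negative power of $n$.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and that $\tau'$ has no entire extension. There is a linear subspace $\mathcal N$, not containing $\mathcal F_{\mathrm{id}}$, with the following property. If $\varphi\in\mathcal F_{\mathrm{id}}\setminus\mathcal N$ and, for some $\eta>0$,*
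$$\|\hat T-T_\tau\|+\|\hat r-T_\tau\varphi\|=O_p(\alpha_n^{1+\eta}),\qquad \hat q_n=O_p(\alpha_n^{1/2+\eta}), \tag{4}$$
*then $\liminf_n\Pr(\varphi\in C_n)=0$. If $\tau'$ has no meromorphic extension to $\mathbf C$, one can take $\mathcal N=\{0\}$.*

The theorem covers the logarithm. For the square root it applies to every nonzero $\varphi\in\mathcal F_{\mathrm{id}}$.

Condition (4) holds with $\eta=1/10$ for Babii's concentration band with boundary-corrected kernels and the tuning given as an example there, $h_n=n^{-1/5}$ and $\alpha_n=n^{-1/4}$; see Appendix A.4. This does not contradict Babii's theorem, which assumes (1) on the scale actually used.

### 4.2 Estimated operators

Let $\mathcal D$ be a set of densities on $[0,1]^2$ that is bounded in $C^s$ for every $s$. Suppose its members are uniformly bounded away from zero and have injective operators. For a fixed set of scales, put $\mathcal P(\mathcal D,\mathcal S)=\bigcup_{f\in\mathcal D}\mathcal P(f,\mathcal S)$.

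**Proposition 4.1.** *(i) Let $\mathcal S$ be finite or as in Theorem 3.1(d). For every $\varepsilon>0$ there is a band, honest for $\mathcal P(\mathcal D,\mathcal S)$, with the following property. Whenever $f\in\mathcal D$ and $\mathcal S$ fall under Theorem 3.1, its diameter is $O_p(n^{-(2b+1)/(4b+4)+\varepsilon})$, uniformly over $\mathcal P(f,\mathcal S)$.*

*(ii) There is such a set $\mathcal D$ for which, for every $\beta>0$ and every scale $\tau\ne\mathrm{id}$,*
$$\liminf_n\,n^{1/4}\rho_n\big(\mathcal P(\mathcal D,\{\mathrm{id},\tau\})\big)>0 .$$

By (i), the exponents of Theorem 3.1 can be approached without knowing the design. By (ii), in the worst case over designs, any second scale already prevents an improvement on $n^{-1/4}$. The designs in (ii) have instruments that weaken with $n$, whereas the design in Theorem 3.1 is fixed.

## 5 Conclusions

In the designs studied here, honest bands can be much narrower than the Tikhonov bands of Babii (2020). How much narrower depends on what is known about the scale on which the source condition holds. Two separated scales halve its order, and a neighborhood of scales removes its effect on the exponent.

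We have determined exponents only, and only for scalar variables. Theorem 3.1 does not cover every pair of scales. In particular, the optimal exponent for levels against logarithms at a fixed design remains open, although Theorem 4.1 and Proposition 4.1(ii) apply to that pair.

# APPENDIX

Throughout, $\delta\in(0,1)$ is arbitrary, $k$ is large, and
$$a=2\beta,\qquad L=k^k,\qquad l=\lceil(2+\delta)k\rceil,\qquad k_1=\lceil(1+\delta/4)k\rceil .$$
Constants $C$ may depend on the model class and on $\delta$, but not on running indices or on the functions being bounded. A factor is *negligible* if it is at most $C^kk^{-\eta k}$ for some $\eta>0$. It remains negligible after multiplication by $C^k$, so a negligible multiple of the left side of an inequality can be absorbed.

On $\mathrm{Pol}_k$, the following norms are equivalent up to factors $C^k$: the sum of absolute coefficients, the $L_2$ or supremum norm on a fixed interval, and the supremum norm on a fixed disc. This standard fact follows by expanding in Legendre polynomials.

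Let $(\lambda_j^\tau,u_j^\tau,v_j^\tau)_{j\ge0}$ be the singular system of $T_\tau$, with $T_\tau u_j^\tau=\lambda_j^\tau v_j^\tau$. We omit the superscript for the identity. The functions $g_j^\tau=v_j^\tau\circ\tau$ are orthonormal for the weight $\tau'$, and
$$g_j^\tau=Bh_j^\tau/\tau',\qquad h_j^\tau(w)=\frac1{\lambda_j^\tau}\int_0^1A(z)u_j^\tau(z)e^{czw}dz .$$
By (2),
$$\mathcal F_\tau=T^*\mathcal G_\tau,\qquad \mathcal G_\tau=\Big\{\sum_jx_jg_j^\tau:\ \sum_jx_j^2(\lambda_j^\tau)^{-2a}\le1\Big\}.$$
Put $G_k^\tau=\operatorname{span}\{g_j^\tau:j<k\}$. Lemmas A.3 and A.4, proved in Section A.5, show that $\lambda_j^\tau=e^{O(j+1)}/j!$ and bound the growth of $h_j^\tau$.

## A.1 Reduction to a modulus of continuity

Define
$$\omega(\epsilon)=\sup\{\|\varphi_1-\varphi_0\|:\ \varphi_0,\varphi_1\in\mathcal F_{\mathcal S},\ \|T(\varphi_1-\varphi_0)\|\le\epsilon\}.$$

**Lemma A.1.** *In all cases of Theorem 3.1, for every $\eta\in(0,1)$ and large $n$,*
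$$C^{-1}\omega(n^{-1/2})\le\rho_n(\mathcal P(f,\mathcal S))\le C_\eta\,\omega\big(C\sqrt{\log n/n}\big)^{1-\eta}.$$
*The lower bound also holds for the minimax $L_2$ risk.*

*Proof.* The sets $\mathcal G_\tau$, $\tau\in\mathcal S$, are uniformly bounded in $L_2$. Hence $\mathcal F_{\mathcal S}$ is bounded in every $C^s$.

Take a pair attaining at least half of $\omega(n^{-1/2})$ and multiply both functions by a small constant $t$. Call the results $\varphi_0,\varphi_1$, and put $\Delta=\varphi_1-\varphi_0$. Fix $v\in(\underline\sigma,F)$ and let $Y=\varphi_0(Z)+V$ with $V\in\{-v,v\}$. Under $P_0$ let $\mathbb E[V|Z,W]=0$, and under $P_1$ let $\mathbb E[V|Z,W]=(T\Delta/f_W)(W)$.

Under $P_1$, the error $U=V-\Delta(Z)$ has mean zero given $W$. For small $t$ both laws belong to $\mathcal P(f,\mathcal S)$, and
$$\chi^2(P_1,P_0)=v^{-2}\int(T\Delta)^2/f_W\le Ct^2/n .$$
Choose $t$ so that the total variation distance between the two sample laws is at most $(1-2\gamma)/2$. An honest band then contains both functions with $P_0$-probability at least $(1-2\gamma)/2$. This proves the lower bound for bands. The same pair gives the bound for estimators by Le Cam's two-point inequality.

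For the upper bound, let $(e_j)$ be an orthonormal basis of the range of $\Pi_k$, with $k=\lceil\log n\rceil$. Put $\hat r=\sum_je_j\,n^{-1}\sum_iY_ie_j(W_i)$. Lemma A.3(i) gives $\mathbb E\|\hat r-r\|^2\le C\log n/n$. For a suitable $\epsilon_n=C\sqrt{\log n/n}$, the set
$$\{\phi\in\mathcal F_{\mathcal S}:\|T\phi-\hat r\|<\epsilon_n\}$$
therefore contains $\varphi$ with probability at least $1-\gamma$. Take its pointwise envelope as the band, or $\{0\}$ if the set is empty. The set has $L_2$ diameter at most $\omega(2\epsilon_n)$. Finally, the Gagliardo–Nirenberg inequality gives $\|\Delta\|_\infty\le C_\eta\|\Delta\|^{1-\eta}$ on any set bounded in every $C^s$. ∎

It remains to prove that $\omega(\epsilon)=\epsilon^{(2b+1)/(2b+2)+o(1)}$. For a pair of scales, put $\mathcal G=\mathcal G_{\tau_1}+\mathcal G_{\tau_2}$ and
$$\omega_{12}(\epsilon)=\sup\{\|T^*g\|:g\in\mathcal G,\ \|TT^*g\|\le\epsilon\}.$$
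The classes are symmetric, so $\omega$ is the supremum of $\omega_{12}$ over pairs in $\mathcal S$, equal pairs included.

**Lemma A.2.** *Let $\nu>0$. Consider the following conditions, each required for every $\delta$ and all large $k$.*

*(U) Every $g\in\mathcal G$ satisfies $\|g\|\le C^k(\|\Pi_lg\|+L^{-\nu})$.*

*(L) Some $g\in\mathcal G$ is orthogonal to $v_0,\dots,v_{2k-2}$ and satisfies $L^{-\nu-\delta}\le\|g\|\le C^k\|\Pi_lg\|$.*

*Then (U) implies $\omega_{12}(\epsilon)\le\epsilon^{(2+\nu)/(4+\nu)+o(1)}$, and (L) implies the reverse inequality.*

*Proof.* By Lemma A.3(ii),
$$\|\Pi_lg\|\le C^k\big(L^{2+\delta}\|T^*g\|+L^{-2}\|g\|\big). \tag{A.1}$$
Given $\epsilon$, take the smallest $k$ with $L^{-4-\nu}\le\epsilon$. Then $L^{-4-\nu}=\epsilon^{1+o(1)}$ and $C^k=L^{o(1)}$.

Under (U), inequality (A.1) gives $\|g\|\le C^k(L^{2+\delta}\|T^*g\|+L^{-\nu})$. If $\|TT^*g\|\le\epsilon$, then also $\|T^*g\|^2\le\epsilon\|g\|$. Hence
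$$\|T^*g\|\le C^k\big(\epsilon L^{2+\delta}+(\epsilon L^{-\nu})^{1/2}\big)=L^{-2-\nu+\delta+o(1)} .$$

Under (L), shrink $g$ so that $\|g\|=L^{-\nu-\delta}$. Then $\|TT^*g\|\le\lambda_{2k-1}^2\|g\|\le\epsilon$, while (A.1) gives $\|T^*g\|\ge C^{-k}L^{-2-\nu-2\delta}$. In both cases, let $\delta\to0$. ∎

The exponent in Lemma A.2 corresponds to $b=\nu/4$.

## A.2 Proof of Theorem 3.1

### One scale

For a difference $\Delta$ of elements of $\mathcal F_\tau$, Hölder's inequality in the singular basis gives
$$\|\Delta\|\le C\|T_\tau\Delta\|^{(1+a)/(2+a)}.$$
The functions $(\lambda_j^\tau)^{1+a}u_j^\tau$ attain this order. Since $\|T_\tau\Delta\|\asymp\|T\Delta\|$ and $\log\lambda_{j+1}^\tau/\log\lambda_j^\tau\to1$, part (a) follows. This also handles equal pairs in (b) and (c).

### Separated scales

Let $g^{(i)}=Bh^{(i)}/\tau_i'\in G_k^{\tau_i}$ for $i=1,2$. Lemma A.4(i) gives $|h^{(i)}|_k\le C^kk^k\|g^{(i)}\|$. By Cauchy's estimates, $h^{(i)}$ differs on $[0,1]$ from its Taylor polynomial in $\mathrm{Pol}_{k_1}$ by at most $2k^{-k_1}|h^{(i)}|_k$. This is a negligible multiple of $\|g^{(i)}\|$.

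Apply (3), with $\delta/4$ and $k_1$ in place of $\delta$ and $k$, to the two Taylor polynomials. Since $\lceil(2+\delta/4)k_1\rceil\le l$, absorbing the remainders yields
$$\|g^{(1)}\|+\|g^{(2)}\|\le C^k\|\Pi_l(g^{(1)}+g^{(2)})\|. \tag{A.2}$$
Every element of $\mathcal G$ is within $C^kL^{-a}$ of $G_k^{\tau_1}+G_k^{\tau_2}$. Thus (A.2) gives (U) with $\nu=a$.

The pairs $(g^{(1)},g^{(2)})$ form a space of dimension $2k$. Some nonzero pair therefore has a sum $g$ orthogonal to $v_0,\dots,v_{2k-2}$. By (A.2), $g\ne0$, and we normalize it so that $\|g\|=L^{-a-\delta}$. Then
$$\|g^{(i)}\|\le C^kL^{-a-\delta}=o\big((\lambda_k^{\tau_i})^a\big),$$
so $g^{(i)}\in\mathcal G_{\tau_i}$. Together with (A.2), this gives (L) with $\nu=a$ and proves (b).

### Scales of Gaussian type

Take $\tau_1=\mathrm{id}$ and $\tau_2=\tau$. An element of $\mathcal G$, or of $G_k^{\tau_1}+G_k^{\tau_2}$, can be written as
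$$g=B\Phi/\tau',\qquad \Phi=\tau'h^{(1)}+h^{(2)},\qquad h^{(i)}=\sum_jx_j^{(i)}h_j^{\tau_i}.$$
The function $\Phi$ is entire by Lemma A.4(i). Let $S\in\mathrm{Pol}_l$ be its Taylor polynomial. Then
$$\|S\|^2\le C\langle BS/\tau',BS\rangle\le C\|\Pi_l(BS/\tau')\|\,\|S\|.$$
Also $\|\Phi-S\|_\infty\le2R^{-l}|\Phi|_R$ for $R\ge2$. Therefore
$$\|g\|+\|S\|\le C\big(\|\Pi_lg\|+R^{-l}|\Phi|_R\big). \tag{A.3}$$

Suppose first that $a\le1/2$, and take $R=k^a$. Then $|\tau'|_R\le C^k$. For $g\in\mathcal G$, Lemma A.4(i) gives
$$|\Phi|_R\le C^k\sum_j(Ck^a)^j/(j!)^a\le C^k,$$
where the last step uses $x^j/j!\le2^{-j}e^{2x}$. So (A.3) gives (U) with $\nu=2a$. Part (a) supplies the matching lower bound.

Now let $a>1/2$. Put
$$R=\sqrt k,\qquad l_1=2k_1+2,\qquad [\Phi]=\max_{i<l_1}|\Phi_{[i]}|R^i .$$
Note that $[\Phi]\le|\Phi|_R$ and that $R^{l_1-l}$ is negligible. By (A.3) and the equivalence of polynomial norms,
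$$[\Phi]\le C^k\big(R^{l_1}\|\Pi_lg\|+R^{l_1-l}|\Phi|_R\big). \tag{A.4}$$

*Step 1: finite sums.* Suppose that $x_j^{(i)}=0$ for $j\ge k$, and put $N=\max_{i,j}|x_j^{(i)}|R^j$. We claim that
$$|\Phi|_R\le C^kN,\qquad N\le C^k[\Phi]. \tag{A.5}$$
The first bound follows from Lemma A.4(i), which also gives $|h^{(i)}|_k\le C^kR^kN$. As $D$ has exponential type, the latter bound holds for $Dh^{(1)}$ as well.

Let $P_0,P,Q\in\mathrm{Pol}_{k_1}$ be the Taylor polynomials of $h^{(1)}$, $Dh^{(1)}$ and $h^{(2)}$. On $|w|\le R$, each remainder is at most $C^kR^{k-k_1}N$, a negligible multiple of $N$. Lemma A.4(ii) therefore gives
$$N\le C^k(|P_0|_R+|Q|_R).$$

Let $M(h)$ be the geometric mean of $|h|$ on the circle $|w|=R$. Jensen's formula gives $|P_0|_R\le2^{k_1}M(P_0)$ and $M(D)\ge D(0)>0$. Since $M$ is multiplicative, $|P_0|_R\le C^k|DP_0|_R$. Moreover, $|DP_0-P|_R$ is a negligible multiple of $N$. Hence $N\le C^k(|P|_R+|Q|_R)$.

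Lemma A.5 now gives $N\le C^k[e^{-\sigma w^2}P+Q]$. On $|w|\le R$, the function in brackets differs from $\Phi$ by a negligible multiple of $N$. This proves (A.5).

*Step 2: condition (U).* For $g\in\mathcal G$, the terms with $j\ge k$ contribute at most
$$C^k\sum_{j\ge k}(CR/j^a)^j\le C^kL^{1/2-a}$$
to $|\Phi|_R$. Applying (A.5) to the remaining terms gives $|\Phi|_R\le C^k([\Phi]+L^{1/2-a})$. By (A.4),
$$|\Phi|_R\le C^k\big(R^{l_1}\|\Pi_lg\|+L^{1/2-a}\big).$$
Insert this in (A.3) and use $R^{-l}\le L^{-1}$. We obtain (U) with $\nu=a+1/2$.

*Step 3: condition (L).* Choose coefficients $x_j^{(i)}$, $j<k$, not all zero, such that $g$ is orthogonal to $v_0,\dots,v_{2k-2}$. Normalize them so that $N=L^{1/2-a-\delta/4}$. Since $a>1/2$ and $j<k$,
$$|x_j^{(i)}|\le L^{-\delta/4}k^{-aj}\le C^kL^{-\delta/4}(\lambda_j^{\tau_i})^a .$$
Thus $g\in\mathcal G$ for large $k$. By (A.4) and (A.5),
$$N+|\Phi|_R\le C^kR^{l_1}\|\Pi_lg\| .$$
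Since $R^{l_1}\le k^2L^{1+\delta/4}$, this gives $\|g\|\ge L^{-a-1/2-\delta}$. Together with (A.3), it also gives $\|g\|\le C\|\Pi_lg\|$. So (L) holds with $\nu=a+1/2$, and $b=\beta/2+1/8$. This proves (c).

### A neighborhood of scales

The inequality $\|T^*g\|^2\le\|g\|\,\|TT^*g\|$ gives $\omega(\epsilon)\le C\epsilon^{1/2}$.

For the lower bound, note that $TT^*$ has a strictly positive continuous kernel. By Jentzsch's theorem, its leading eigenfunction $v_0$ can be taken strictly positive. By Lemma A.4(i) and Cauchy's estimates, $\|v_j\|_{C^s}\le C_1^{j+1}$ for some $C_1\ge1$. Put $t_j=(2C_1)^{-j}$ and, for large $j$,
$$g=v_0+t_jv_j,\qquad \phi=T^*g,\qquad \mu=\int_0^1\frac{T\phi}{g},\qquad \tau'=\frac{T\phi}{\mu g}.$$
As $j\to\infty$, we have $\mu\to\lambda_0^2$ and $\tau'\to1$ in $C^s$. Hence $\tau\in\mathcal S$ for large $j$.

By (2), $T_\tau^*T_\tau\phi=\mu\phi$. It follows that, for a small constant $t$ independent of $j$, we have $t\phi\in\mathcal F_\tau$ and $tT^*v_0\in\mathcal F_{\mathrm{id}}$. Their difference $\Delta$ satisfies $\|\Delta\|=tt_j\lambda_j$ and $\|T\Delta\|=tt_j\lambda_j^2$. Since $t_j=\lambda_j^{o(1)}$ and $\log\lambda_{j+1}/\log\lambda_j\to1$, we obtain $\omega(\epsilon)\ge\epsilon^{1/2+o(1)}$. This proves (d). ∎

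## A.3 Proof of Proposition 3.1

Let $m$ be proportional to $\tau_1'/\tau_2'$. In this section, norms and inner products use the weight $B^2/\tau_1'$, and $\pi_j$ is the orthogonal projection onto $\mathrm{Pol}_j$. Up to constants, the norm on the right of (3) equals $\|\pi_l\Phi\|$ with $\Phi=P+mQ$, after rescaling $Q$. Since $P=\pi_l\Phi-\pi_l(mQ)$, it suffices to prove
$$\|Q\|\le C^k\|\pi_l\Phi\| .$$

*(i)* We may assume that $\theta_1-\theta_2=J-\vartheta$ with an integer $J\ge1$ and $0<\vartheta<1$. Absorbing $(w+w_0)^J$ into $Q$ only replaces $k$ by $k+J$. It is therefore enough to prove $\|Q\|\le C^k\|\pi_{2k}\Phi\|$ for
$$m(w)=(w+w_0)^{-\vartheta}=\frac{\sin\pi\vartheta}{\pi}\int_{w_0}^\infty\frac{(t-w_0)^{-\vartheta}}{w+t}\,dt .$$

The continuous function $\Phi-\pi_{2k}\Phi$ is orthogonal to $\mathrm{Pol}_{2k}$, so it has $2k$ distinct zeros $y_i\in[0,1]$. Let $\Lambda$ be the divided difference of order $2k-1$ at these points. It annihilates $PQ$, so
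$$\Lambda(mQ^2)=\Lambda(Q\Phi)=\Lambda(Q\,\pi_{2k}\Phi).$$
The last expression equals $(Q\,\pi_{2k}\Phi)^{(2k-1)}(y)/(2k-1)!$ for some $y\in[0,1]$. By Cauchy's estimates, its absolute value is at most $C^k\|Q\|\|\pi_{2k}\Phi\|$.

The functional $\Lambda$ also annihilates $(Q(w)^2-Q(-t)^2)/(w+t)$. Therefore
$$|\Lambda(mQ^2)|=\frac{\sin\pi\vartheta}{\pi}\int_{w_0}^\infty\frac{Q(-t)^2(t-w_0)^{-\vartheta}}{\prod_i(y_i+t)}\,dt\ge C^{-k}\|Q\|^2,$$
where the inequality follows by restricting the integral to $[w_0,w_0+1]$. Comparing the two bounds proves (i).

*(ii)* Let $\pi=\pi_l-\pi_k$. Its range has dimension at least $(1+\delta)k$. Fix unit vectors $Q\in\mathrm{Pol}_k$ and $X$ in this range. We first bound the variance of $\langle X,mQ\rangle$ from below.

Factor $Q=qQ_1Q_2$, where $Q_1$ is monic and contains the roots of modulus at most $6$, and $Q_2=\prod(1-w/\zeta)$ contains the other roots. Then $|q|\ge C^{-k}$. Divide $X=S_1Q_1+P_1$, with $\deg P_1<\deg Q_1$. For $|w|\le3$,
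$$S_1(w)=\frac1{2\pi i}\oint_{|\zeta|=7}\frac{X(\zeta)}{Q_1(\zeta)(\zeta-w)}\,d\zeta,\qquad |Q_2(w)|\ge2^{-k}.$$
Thus $S=S_1/(qQ_2)$ is analytic and bounded by $C^k$ on this disc. In particular, $\sum_j4^jS_{[j]}^2\le C^k$. Since $X\perp P_1$,
$$1=\langle X,SQ\rangle\le C^k\Big(\sum_j4^{-j}\langle X,w^jQ\rangle^2\Big)^{1/2}.$$
It follows that every eigenvalue of the covariance of the Gaussian vector $\pi(mQ)$ is at least $C^{-2k}$. Hence, whenever $C^kt\le1$,
$$\Pr(\|\pi(mQ)\|\le t)\le(C^kt)^{(1+\delta)k}.$$

The unit sphere of $\mathrm{Pol}_k$ has a $t/(2k)$-net with at most $(6k/t)^k$ points. Take $t=K^{-k}$ with $K$ large. The union bound over the net is then at most $(6kC^{(1+\delta)k}t^\delta)^k$, which is summable in $k$. Almost surely $\|m\|_\infty\le k$ for large $k$. By the Borel–Cantelli lemma, almost surely $\|\pi(mQ)\|\ge t/2$ on the whole sphere for all large $k$. Since $\pi(mQ)=\pi\Phi$, this is the required bound. Taking rational $\delta$ completes the proof. ∎

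## A.4 Tikhonov bands and unknown designs

*Proof of Theorem 4.1.* Write $\varphi=T^*g$ with $g=Bh\in\mathcal G_{\mathrm{id}}$. By Lemma A.4(i), $h$ is entire. Let $\mathcal N$ be the subspace of the span of $\mathcal F_{\mathrm{id}}$ on which $\tau'h$ has an entire extension.

If $\tau'$ has no meromorphic extension, then $\mathcal N=\{0\}$. Otherwise the extension has a pole $\zeta$, and $h(\zeta)=0$ on $\mathcal N$. The numbers $h_j(\zeta)$ cannot all vanish, because $(u_j)$ is a basis and $A(z)e^{cz\zeta}\ne0$. So $\mathcal N$ does not contain $\mathcal F_{\mathrm{id}}$.

Let $\varphi_\alpha=(\alpha I+T_\tau^*T_\tau)^{-1}T_\tau^*T_\tau\varphi$, and expand $g=\sum_jy_jg_j^\tau$. Then
$$\|\varphi_\alpha-\varphi\|^2=\sum_j\Big(\frac{\alpha\lambda_j^\tau y_j}{\alpha+(\lambda_j^\tau)^2}\Big)^2 .$$
Suppose that $\|\varphi_{\alpha_n}-\varphi\|=O(\alpha_n^{1/2+\eta})$. By monotonicity, this bound holds for all small $\alpha$. Taking $\alpha=(\lambda_j^\tau)^2$ gives $|y_j|\le C(\lambda_j^\tau)^{2\eta}$. By Lemma A.4(i), $\tau'h=\sum_jy_jh_j^\tau$ is then entire, so $\varphi\in\mathcal N$. For $\varphi\notin\mathcal N$, the ratio $\|\varphi_{\alpha_n}-\varphi\|/\alpha_n^{1/2+\eta}$ therefore diverges along a subsequence.

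Put $d=T_\tau(\varphi-\varphi_\alpha)$, so that $\|d\|\le\sqrt\alpha\|\varphi\|$ and $T_\tau^*d=\alpha\varphi_\alpha$. With $\alpha=\alpha_n$,
$$\hat\varphi-\varphi_\alpha=(\alpha I+\hat T^*\hat T)^{-1}\Big[\hat T^*\big(\hat r-T_\tau\varphi-(\hat T-T_\tau)\varphi_\alpha\big)+(\hat T-T_\tau)^*d\Big].$$
By (4), this has norm $O_p(\alpha_n^{1/2+\eta})$. Coverage implies
$$\|\varphi_{\alpha_n}-\varphi\|\le\hat q_n+\|\hat\varphi-\varphi_{\alpha_n}\|,$$
and the probability of this event tends to zero along the subsequence. ∎

*Verification of (4) for Babii's band.* With $h_n=n^{-1/5}$, standard bounds for boundary-corrected kernel estimators give
$$\|\hat T-T_\tau\|+\|\hat r-T_\tau\varphi\|=O_p(n^{-3/10})=O_p(\alpha_n^{6/5}).$$
They also show that the norm of $\hat T^*:L_2\to C[0,1]$ is $O_p(1)$. By (2), $\varphi=T_\tau^*\psi$ for some $\psi\in L_2$, so $\|\hat r-\hat T\hat T^*\psi\|=o_p(\alpha_n)$. Hence $\hat\varphi=\hat T^*(\alpha_nI+\hat T\hat T^*)^{-1}\hat r$ is $O_p(1)$ in supremum norm, and the residuals are uniformly $O_p(1)$.

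Conditionally on the data, the Rademacher average of the kernel-weighted residuals then has squared $L_2$ norm with expectation $O_p((nh_n)^{-1})$. Both terms of the concentration half-width are consequently $O_p\big((\alpha_n\sqrt{nh_n})^{-1}\big)=O_p(\alpha_n^{3/5})$.

*Proof of Proposition 4.1.* (i) Fix a small $\eta>0$. Projection estimators on polynomials of degree at most $n^\eta$ in each variable satisfy
$$\mathbb E\|\hat f-f\|^2+\mathbb E\|\hat r-r\|^2\le Cn^{-1+2\eta}$$
uniformly over the class. Put $\epsilon_n=Cn^{-1/2+2\eta}$. Take the envelope of all structural functions $\tilde\varphi$ of models in the class whose density $\tilde f$ and reduced form $\tilde T\tilde\varphi$ lie within $\epsilon_n$ of $\hat f$ and $\hat r$. For large $C$, the true model is included with probability at least $1-\gamma$. This probability also tends to one uniformly.

On that event, write $\tilde\varphi=|\tilde T_\tau|^{1+a}u$ with $\|u\|\le1$, where $|T|=(T^*T)^{1/2}$. Put $\phi=|T_\tau|^{1+a}u\in\mathcal F_\tau$. For compact self-adjoint $X,\tilde X$ and a Lipschitz function $p$, expansion in the two eigenbases gives the Hilbert–Schmidt bound
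$$\|p(X)-p(\tilde X)\|_{HS}\le\mathrm{Lip}(p)\|X-\tilde X\|_{HS}.$$
Apply it to $p(x)=|x|^{1+a}$ on a bounded interval, with $X=\left(\begin{smallmatrix}0&T_\tau^*\\T_\tau&0\end{smallmatrix}\right)$ and the corresponding $\tilde X$. We obtain $\|\tilde\varphi-\phi\|\le C\epsilon_n$, and hence $\|T(\phi-\varphi)\|\le C\epsilon_n$. Therefore $\|\tilde\varphi-\varphi\|\le\omega(C\epsilon_n)+C\epsilon_n$. Interpolate as in Lemma A.1 and take $\eta$ small.

(ii) Let $K(z,w)=\sum_{j\ge1}2^{-j}\cos(\pi jz)\cos(\pi jw)$ and $\mathcal D=\{1+tK:0<t\le1/2\}$. The corresponding operator is $T_t=J+tK$, where $J$ projects onto the constants. It is injective, and $T_t^*T_t1=1$.

Put $m=1/\tau'$ and $\bar m=\int m$. On the scale $\tau$, formula (2) gives the operator
$$T_t\,m\,T_t=\bar mJ+t(JmK+KmJ)+O(t^2).$$
Its leading eigenvalue is simple for small $t$. The leading eigenfunction, normalized to have mean one, is
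$$\phi_t=1+t\,K(m)/\bar m+O(t^2).$$
Here $K(m)\ne0$ because $m$ is not constant. Thus $\|\phi_t-1\|\asymp t$, while $\|T_t(\phi_t-1)\|=t\|K(\phi_t-1)\|=O(t^2)$. The functions $1$ and $\phi_t$ are uniformly bounded, and a fixed small multiple of each belongs to its source class. Apply the two-point argument of Lemma A.1 with $t=n^{-1/4}$. ∎

## A.5 Technical lemmas

Write $\mu_i(g)=\int_0^1g(w)B(w)w^i\,dw$.

**Lemma A.3.** *Under Assumption 3.1, $T$ and $T^*$ are injective, and the following hold.*

*(i) $\|(I-\Pi_k)T\|\le C^k/k!$ for $k\ge1$.*

*(ii) For $i<j$ and $k\ge1$,*
$$|\mu_i(g)|\le C^j\,i!\,\big(\|T^*g\|+\|g\|/j!\big),\qquad \|\Pi_kg\|\le C^k\big(k!\,\|T^*g\|+\|g\|/k!\big).$$

*(iii) $C^{-j-1}\le j!\,\lambda_j^\tau\le C^{j+1}$ for $j\ge0$.*

*Proof.* Truncating the series of $e^{czw}$ gives (i). The same series gives
$$T^*g(z)=A(z)\sum_i\mu_i(g)\frac{(cz)^i}{i!}.$$
If $T^*g=0$, all moments of $Bg$ vanish, so $g=0$. The argument for $T$ is symmetric.

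The partial sum over $i<j$ has norm at most $C\|T^*g\|+C^j\|g\|/j!$. Bounding its coefficients proves the first inequality in (ii). The second follows by taking $j=2k$, because $\|\Pi_kg\|\le C^k\max_{i<k}|\mu_i(g)|$.

Part (i) gives the upper bound for $\lambda_j$. By (ii), $\|g\|\le C^kk!\,\|T^*g\|$ on the range of $\Pi_k$ for large $k$. This gives the lower bound by the min–max principle. Finally, $\lambda_j^\tau\asymp\lambda_j$ by (2). ∎

**Lemma A.4.** *Under Assumption 3.1, the following hold for every scale $\tau$.*

*(i) $|h_j^\tau|_R\le C^{j+1}R^je^{|c|R}$ for $R\ge1$.*

*(ii) If $h=\sum_{j<k}x_jh_j^\tau$ and $R\ge2$, then $\max_j|x_j|R^j\le C^ke^R|h|_R$.*

*Proof.* By Lemma A.3(iii), the $i$th Taylor coefficient of $h_j^\tau$ is at most $C^{j+1}|c|^ij!/i!$ in absolute value. Since $j!/i!\le1/(i-j)!$ for $i\ge j$, the sum of the terms with $i\ge j$ obeys the bound in (i). The remaining terms form a polynomial of degree less than $j$. Its $L_2$ norm is at most $C^{j+1}$, because $\|h_j^\tau\|\le C$. It therefore obeys the same bound.

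For (ii), orthonormality gives
$$x_j=\int hBg_j^\tau=\sum_ih_{[i]}\,\mu_i(g_j^\tau).$$
We have $|h_{[i]}|\le R^{-i}|h|_R$ and $|\mu_i(g_j^\tau)|\le C$. For $i<j$, Lemma A.3 and $\|T^*g_j^\tau\|=\lambda_j^\tau$ give $|\mu_i(g_j^\tau)|\le C^j/(j-i)!$. Summing over $i$ proves (ii). ∎

**Lemma A.5.** *Let $\sigma>0$, $R=\sqrt k$ and $k\le k_1\le2k$. For $P,Q\in\mathrm{Pol}_{k_1}$ and $\Phi=e^{-\sigma w^2}P+Q$,*
$$|P|_R+|Q|_R\le C^k\max_{i<2k_1+2}|\Phi_{[i]}|R^i .$$

*Proof.* Treat the even and odd parts separately and substitute $y=w^2$. This leads to functions $\Psi=e^{-\sigma y}p+q$ with $p,q\in\mathrm{Pol}_d$, where $d=\lceil k_1/2\rceil\le k$.

Put $N_j(\Psi)=\sum_{i<j}|\Psi_{[i]}|k^i$. These seminorms are submultiplicative, and $N_{j-1}(\Psi')\le2N_j(\Psi)$ for $j\le2k$. With $\partial=d/dy$, we have $(\partial-\sigma)^dp=e^{\sigma y}\Psi^{(d)}$. Hence
$$N_d\big((\partial-\sigma)^dp\big)\le e^{\sigma k}2^dN_{2d}(\Psi).$$
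On $\mathrm{Pol}_d$,
$$(\partial-\sigma)^{-d}=(-\sigma)^{-d}\sum_{j<d}\binom{d+j-1}{j}(\partial/\sigma)^j,$$
and this operator has norm at most $C^k$ with respect to $N_d$. Thus $N_d(p)\le C^kN_{2d}(\Psi)$. The same bound follows for $q=\Psi-e^{-\sigma y}p$. The coefficients of $\Phi$ used here have index less than $4d\le2k_1+2$. ∎
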